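# Two-Level Quadratic Optimization over Extended Trust Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhang proved that the trust region subproblem of a nonlinear program with one equality constraint is solvable in polynomial time. We show that it remains tractable when its data are chosen by an opponent. In our model the lower level minimizes an indefinite quadratic function over a ball cut by a fixed number of half-spaces. The linear and constant terms, the squared radius, the half-spaces and the factors of a fixed-rank correction to the Hessian depend on a vector $x$; the dependence is affine for vector data and quadratic for scalar data. The vector $x$ obeys a fixed number of constraints, which may be nonconvex quadratic or themselves of two-level type. The dimensions of both levels are part of the input. We decide exactly, in polynomial time, whether the lower-level optimal value can be raised to a given threshold. If $x$ is confined to a ball, we maximize this value to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. The restriction to one equality constraint is essential: with two equality constraints and the usual Euclidean residual, the two-level problem is NP-hard. A three-level problem over balls is NP-hard as well.

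**Keywords:** Quadratic minimization, extended trust region subproblem, max-min problem, computational complexity.

# 1 Introduction

The subject of this paper is the complexity of the extended trust region subproblem when its data are the decision variables of an outer problem. Neither level is assumed to be convex or of small dimension.

In the method of Celis, Dennis and Tapia [9] for equality constrained nonlinear programs, each step minimizes an indefinite quadratic function over a ball, subject to $\|Jy+h\|\le \xi$. The matrix $J$ has one row for each equality constraint. Ye and Zhang [18, Theorem 5] solved this subproblem in polynomial time when $J$ has a single row.

Their result has been extended in several ways. Burer and Anstreicher [6] gave an exact semidefinite programming (SDP) formulation of the same case, and Burer and Yang [8] did so for linear constraints that do not intersect inside the ball. Bienstock and Michalka [5] and Hsia and Sheu [14] treated any fixed number of linear constraints. Bienstock [4], building on Barvinok [1], obtained a polynomial-time algorithm to accuracy $\epsilon$ for any fixed number of quadratic constraints, one of which is strictly convex. The algorithm of Grigoriev and Pasechnik [13] decides feasibility of a fixed number of quadratic constraints exactly. Algorithms specific to two constraints appear in [11, 17]. For a single subproblem, therefore, the number of equality constraints does not affect polynomial solvability.

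Robust optimization, bilevel programming and games ask for more, since there one must optimize *over* a family of subproblems. The tractable robust counterparts of Ben-Tal and Nemirovski [3] and of Jeyakumar and Li [15] rely on a convex outer problem. The methods of [1, 4, 13] need no convexity, but they do not handle an alternation of quantifiers. If the inner region is a ball alone, duality replaces the inner minimum by a maximum over one multiplier, and the alternation disappears. A single linear constraint already creates a duality gap. The exact duals obtained from [6, 8] involve matrix inequalities with a growing number of multipliers, to which [13] does not apply.

We prove the following results in the bit model.

**(1)** Let the inner region be a ball cut by a fixed number of half-spaces. Let the inner data depend on $x$ as specified in Section 2, the variable part of the Hessian having fixed rank. Let $x$ obey a fixed number of quadratic or two-level constraints. Then one can decide in polynomial time whether the inner optimal value reaches a given threshold for some feasible $x$. For $x$ in a ball, one can also maximize this value in time polynomial in the input length and $\log(1/\epsilon)$ (Theorem 2).

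**(2)** The max-min problem is NP-hard if the half-spaces are replaced by one convex quadratic constraint in two variables. It is also NP-hard if a third level is added, or if the variable part of the Hessian has unrestricted rank (Theorem 3).

**(3)** Consequently, the two-level version of the Celis–Dennis–Tapia subproblem is polynomially solvable for one equality constraint and NP-hard for two or more (Theorem 4).

Result (1) contains the theorem of Ye and Zhang as the case without an outer variable, and the theorem of Bienstock as the case without an inner variable. We know of no earlier polynomial-time result that combines the two with linear constraints in the inner problem. Result (3) shows that this strengthening is specific to the case that Ye and Zhang singled out.

The proof of (1) shows that a lower bound on the inner optimal value has an exact certificate involving only a bounded number of quadratic functions. After that, [13] applies. The enumeration of active sets and local minimizers follows [5, 14], and the analysis of local minimizers on a sphere is that of Martínez [16]. What we add is a certificate that the enumeration is *complete*, valid for all values of the data, including degenerate ones. Section 2 contains this argument, Section 3 proves (2), and Section 4 returns to nonlinear programming.

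**Notations:** Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm. For a symmetric matrix $S$, the numbers of positive and negative eigenvalues are $\mathrm{ind}_+(S)$ and $\mathrm{ind}_-(S)$. We write $\mathrm{ind}_\pm(S|L)$ for the indices of its quadratic form on a subspace $L$. The rows of $A$ indexed by $E$ form the matrix $A_E$. All input is rational. Points returned by an algorithm have real algebraic coordinates, given by a real univariate representation [2].

# 2 Polynomial solvability of the two-level problem

For $x\in\Re^d$, consider the following problem in $y\in\Re^n$:

$$
\begin{array}{lll}
(L_x) & \text{minimize} & q(x,y)=y^T\big(Q+U(x)C(x)U(x)^T\big)y-2b(x)^Ty+c(x)\\
& \text{subject to} & \|y\|^2\le r(x)\\
& & A(x)y\le a(x).
\end{array}
$$

Here $Q$ is a symmetric $n\times n$ matrix, $A(x)$ is $m\times n$, $U(x)$ is $n\times m$, and $C(x)$ is symmetric and $m\times m$. The entries of $b$, $A$ and $U$ are affine in $x$. The functions $c$ and $r$ and the entries of $a$ and $C$ are polynomials of degree at most two. No convexity or regularity is assumed.

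Let $v(x)$ be the optimal value of $(L_x)$, with $v(x)=+\infty$ if the problem is infeasible. We call $v$ a *trust region function of order $m$*. Every quadratic function of $x$ is such a function: take an objective independent of $y$ and the unit ball as the region.

The two-level problem is

$$
\begin{array}{lll}
(TL) & \text{maximize} & v_0(x)\\
& \text{subject to} & v_j(x)\ge 0,\ j=1,...,k,
\end{array}
$$

where $v_0,...,v_k$ are trust region functions of order $m$. Throughout this section $k$ and $m$ are fixed, and *bounded* means bounded by a function of $k$ and $m$. The dimension $d$ and the dimensions of the lower-level problems are part of the input.

## 2.1 Systems with few quadratic functions

A *system of width $l$* is an equation $p(\Phi(\zeta))=0$. Here $\Phi:\Re^N\to\Re^l$ has rational polynomial components of degree at most two, and $p$ is a rational polynomial in $l$ variables, given in dense form. We quote the following result from [13, Theorem 1.2].

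**Lemma 1** *For fixed $l$, there is a polynomial-time algorithm that decides whether a system of width $l$ has a real solution and, if it has, computes one. The number of variables $N$ and the degree of $p$ are part of the input.*

Call a condition on real variables *short* if one can compute, in polynomial time, a list of systems of bounded width with the following property: the condition holds if and only if one of the systems is satisfied for some values of auxiliary variables. By Lemma 1, a short condition can be tested for solvability, and solved, in polynomial time. We shall use three rules.

**(R1)** Shortness is preserved by existential quantification, by disjunctions of polynomially many conditions, and by conjunctions of boundedly many conditions. For a conjunction, use disjoint auxiliary variables, choose one system from each list in all possible ways, and add the squares of the equations.

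**(R2)** If $\Phi$ has boundedly many components, then any sign condition on $p(\Phi)$ is short. Indeed, $p\ge0$, $p>0$ and $p\neq0$ mean that $p-s^2$, $ps^2-1$ and $ps-1$, respectively, vanish for some $s$. In particular, one may prescribe the rank and the indices of a symmetric matrix of bounded order whose entries are quadratic functions.

**(R3)** A vector equation $\sum_j p_j(\Phi(\zeta))\,L_j(\zeta)=0$ of any length is short, provided that $\Phi$ has boundedly many components, the number of terms is bounded, and the maps $L_j$ are affine. Indeed, the squared norm of the left-hand side is a polynomial in $\Phi$ and the quadratic functions $L_i^TL_j$.

Negation is not among these rules. The condition $v(x)\le t$ is plainly short, and our task is to prove that $v(x)\ge t$ is short too.

## 2.2 Eigenvalues on a variable subspace

We now regard $b,c,r,A,a,U,C$ as variables, while $Q$ remains part of the input. Put $M=Q+UCU^T$. If $u_1,...,u_m$ are the columns of $U$, then

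$$
Mz=Qz+\sum_{i,j}C_{ij}(u_j^Tz)\,u_i .
$$

Thus (R3) applies to equations containing $Mz$, and (R2) applies to expressions containing $z^TMz'$.

Fix $E\subseteq\{1,...,m\}$ and let $L=\ker A_E$. Let $\Pi$ be the orthogonal projection onto $L$. Let $H$ be the restriction of $\Pi M$ to $L$, with eigenvalues $h_1\le h_2\le\cdots$. Since $\dim L=n-\mathrm{rank}(A_EA_E^T)$, any condition on $\dim L$ is short.

**Lemma 2** *For $j=1,2$, the condition "$\dim L\ge j$ and $h=h_j$" on the variables $(A,U,C,h)$ is short.*

**Proof.** The condition is equivalent to

$$
\mathrm{ind}_-((M-hI)|L)\le j-1,\qquad \mathrm{ind}_+((M-hI)|L)\le\dim L-j. \tag{1}
$$

Put

$$
S=\begin{bmatrix}Q-hI&0\\0&C\end{bmatrix},\qquad W=\begin{bmatrix}A_E^T&U\\0&-I\end{bmatrix}.
$$

The map $z\mapsto(z,U^Tz)$ is a bijection from $L$ to $\ker W^T$, and it carries the form of $M-hI$ to the form of $S$. We compute the indices of

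$$
B(y,\lambda)=y^TSy+2y^TW\lambda
$$

in two ways.

First, they equal $\mathrm{ind}_\pm(S|\ker W^T)+\mathrm{rank}\,W$. This is the inertia formula for bordered matrices [10]. To verify it, discard dependent columns of $W$ and use coordinates $y_1\in\ker W^T$ and $y_2=W^Ty$. A shift of $\lambda$ then absorbs all terms containing $y_2$ into $2y_2^T\lambda$.

Second, let $W_0$ and $Z$ be any matrices satisfying

$$
W=W_0+SZ,\qquad SW_0=0,\qquad Z^TW_0=0. \tag{2}
$$

Such matrices exist: take $Z=S^+W$, where $S^+$ is the pseudoinverse. With $\tilde y=y+Z\lambda$ we obtain

$$
B=\tilde y^TS\tilde y+2\tilde y^TW_0\lambda-\lambda^TZ^TW\lambda .
$$

The first term depends only on the component of $\tilde y$ in the range of $S$. The second depends on $\tilde y$ only through its component in the range of $W_0$. That range lies in $\ker S$, and we write this component as $W_0\lambda'$. Hence the indices of $B$ also equal $\mathrm{ind}_\pm(S)+\mathrm{ind}_\pm(K)$, where

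$$
K=\begin{bmatrix}0&W_0^TW_0\\W_0^TW_0&-Z^TW\end{bmatrix}.
$$

Comparing the two computations gives

$$
\mathrm{ind}_\pm((M-hI)|L)=\mathrm{ind}_\pm(Q-hI)+\mathrm{ind}_\pm(C)+\mathrm{ind}_\pm(K)-\mathrm{rank}(W^TW). \tag{3}
$$

The matrices $W_0$ and $Z$ have at most $2m$ columns, so (2) is short. By (R2), we may prescribe the last three terms of (3).

The first term is determined by the position of $h$ among the eigenvalues of $Q$. In polynomial time we compute the characteristic polynomial $\chi$ of $Q$, rational isolating intervals for its roots, and their multiplicities [2]. There are at most $2n+1$ positions. Each is described by comparing $h$ with at most two auxiliary variables, which are required to be roots of $\chi$ in given intervals.

Taking the disjunction over all choices for which (3) satisfies (1) proves the lemma.

**Q.E.D.**

## 2.3 Three candidates on a sphere

In this subsection $H$ is any symmetric operator on a Euclidean space $L\neq\{0\}$, with eigenvalues $h_1\le h_2\le\cdots$. For $g\in L$ and $R>0$, let

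$$
f(z)=z^THz-2g^Tz,\qquad \Sigma=\{z\in L\mid \|z\|^2=R\}.
$$

We call a triple $z_1,z_2,z_3\in L$ *certified* if the following two conditions hold for some unit eigenvector $e$ belonging to $h_1$.

**(C1)** We have $z_1\in\Sigma$, $(H+\mu_1I)z_1=g$ for some $\mu_1\ge-h_1$, and $z_2=z_1-2(e^Tz_1)e$.

**(C2)** Either $\dim L=1$, or $h_1=h_2$, or $e^Tg=0$, or there are $\mu<-h_1$ and $z'\in L$ such that

$$
(H+\mu I)z_3=g,\qquad (H+\mu I)z'=z_3, \tag{4}
$$

$$
\mu\ge-h_2,\qquad \|z_3\|^2\ge R,\qquad z_3^Tz'\le0, \tag{5}
$$

with equality in at least one of the three inequalities in (5).

The point $z_3$ need not lie on $\Sigma$. This freedom lets the same conditions certify that a local nonglobal minimizer does not exist.

**Lemma 3** *A certified triple always exists. For any certified triple, every local minimizer of $f$ on $\Sigma$ is joined to one of $z_1,z_2,z_3$ by a path in $\Sigma$, possibly a constant one, along which $f$ is constant.*

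**Proof.** If $z^*\in\Sigma$ and $(H+\mu^*I)z^*=g$, then

$$
f(z)-f(z^*)=(z-z^*)^T(H+\mu^*I)(z-z^*)\quad\text{for all } z\in\Sigma. \tag{6}
$$

Let $g_i$ be the coordinates of $g$ in an orthonormal eigenbasis, and put

$$
\varphi(s)=\sum_{i:\,g_i\neq0}\frac{g_i^2}{(h_i+s)^2}.
$$

If $g\ne0$, then $\varphi$ is strictly convex on every interval that contains no pole.

The equations (4) are solvable if and only if $g\perp\ker(H+\mu I)$. In that case $z_3$ lies in the range of $H+\mu I$, so that

$$
\|z_3\|^2=\varphi(\mu),\qquad -2z_3^Tz'=\varphi'(\mu). \tag{7}
$$

*Existence.* Let $z_1$ be a global minimizer and $\mu_1$ its multiplier. Every vector not orthogonal to $z_1$ is a multiple of $z-z_1$ for some $z\in\Sigma$. Hence (6) gives $H+\mu_1I\succeq0$, and (C1) can be met.

For (C2), we may assume that $\dim L\ge2$, $h_1<h_2$ and $e^Tg\neq0$. Then $\varphi(s)\to\infty$ as $s\uparrow-h_1$. The set of $s\in(-h_2,-h_1)$ with $\varphi(s)\ge R$ and $\varphi'(s)\ge0$ is therefore a nonempty interval with right endpoint $-h_1$. Let $\mu$ be its infimum.

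If $\mu>-h_2$, then $\varphi(\mu)=R$ or $\varphi'(\mu)=0$. If $\mu=-h_2$, then $\varphi$ is increasing on $(-h_2,-h_1)$ and hence has no pole at $\mu$. In both cases (4) is solvable, and (5) follows from (7) by continuity, with at least one equality.

*Completeness.* If $\dim L=1$, then $\Sigma=\{z_1,z_2\}$. So let $\dim L\ge2$, and let $z^*$ be a local minimizer with multiplier $\mu^*$.

**Case 1.** $\mu^*\ge-h_1$.

By (6), both $z^*$ and $z_1$ are global minimizers, and the set of all global minimizers is

$$
\Sigma\cap\big(z_1+\ker(H+\mu_1I)\big).
$$

This set is path connected unless the kernel has dimension one. In that case the kernel is spanned by $e$, and the set is $\{z_1,z_2\}$.

**Case 2.** $\mu^*<-h_1$.

By the second order necessary condition, $H+\mu^*I$ is positive semidefinite on $(z^*)^\perp$. Hence $\mu^*\ge-h_2$, $h_1<h_2$ and $e^Tz^*\neq0$. It follows that $e^Tg=(h_1+\mu^*)e^Tz^*\neq0$. So the last alternative in (C2) holds.

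Suppose that $\mu^*=-h_2$, and let $e'$ be a unit eigenvector for $h_2$. The points $z^*+\alpha e+\beta e'$ of $\Sigma$ form a circle through $z^*$, whose radius is positive because $e^Tz^*\ne0$. On this circle, (6) gives $f-f(z^*)=\alpha^2(h_1-h_2)$. This is negative at points arbitrarily close to $z^*$, a contradiction. Thus $\mu^*\in(-h_2,-h_1)$ and $\varphi(\mu^*)=R$.

Next put $z''=(H+\mu^*I)^{-1}z^*$. The space $(z^*)^\perp$ is the orthogonal complement of $z''$ with respect to the form of $H+\mu^*I$. If $(z^*)^Tz''>0$, this form would be positive semidefinite on all of $L$, which it is not. Hence $\varphi'(\mu^*)=-2(z^*)^Tz''\ge0$.

Finally, compare $\mu^*$ with the number $\mu$ in (C2), using (7) and strict convexity. If $\mu<\mu^*$, then $\varphi(\mu)\ge R$ and $\varphi'(\mu)\ge0$ imply $\varphi(\mu^*)>R$, which is false. If $\mu>\mu^*$, then $\mu>-h_2$, $\varphi(\mu)>R$ and $\varphi'(\mu)>0$, so all three inequalities in (5) are strict, contrary to (C2). Therefore $\mu=\mu^*$ and $z_3=z^*$.

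**Q.E.D.**

## 2.4 The optimal value function

We can now assemble the certificate.

**Theorem 1** *Let $v$ be a trust region function of fixed order $m$. Then the condition $v(x)\ge t$ on the variables $(x,t)$ is short.*

**Proof.** Add to $y$ a slack coordinate that occurs neither in the objective nor in the linear constraints. The feasible set then takes the form

$$
\Omega=\{y\mid \|y\|^2=r,\ Ay\le a\}.
$$

As in Subsection 2.2, we regard the data as variables. They are tied to $x$ by boundedly many equations of types (R2) and (R3). Write $q(y)=y^TMy-2b^Ty+c$.

For $E\subseteq\{1,...,m\}$, let $\Sigma_E=\{y\mid\|y\|^2=r,\ A_Ey=a_E\}$, and define $L$, $\Pi$ and $H$ as before. Call three points $y_{E,1},y_{E,2},y_{E,3}$ *admissible* if one of the following holds.

**(a)** There is $\lambda$ with $A_E^T\lambda=0$ and $a_E^T\lambda=1$.

**(b)** There are $y_0$ and $\lambda$ with $A_Ey_0=a_E$ and $y_0=A_E^T\lambda$. Moreover, $\|y_0\|^2\ge r$ or $\dim L=0$, and $y_{E,1}=y_0$.

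**(c)** There are $y_0$ and $\lambda$ with $A_Ey_0=a_E$ and $y_0=A_E^T\lambda$. Moreover, $R=r-\|y_0\|^2>0$, $\dim L\ge1$, and the points $z_i=y_{E,i}-y_0$ form a certified triple for $H$, $R$ and $g=\Pi(b-My_0)$.

For $E=\emptyset$ we read $y_0=0$.

Admissible points exist for all data. If $A_Ey=a_E$ is inconsistent, then (a) holds. Otherwise let $y_0$ be its solution of least norm, and use (b), or (c) together with Lemma 3.

In case (a) the set $\Sigma_E$ is empty, and in case (b) it is contained in $\{y_0\}$. In case (c) we have $\Sigma_E=y_0+\Sigma$ and $q(y_0+z)=q(y_0)+f(z)$ for $z\in L$. So in all cases, every local minimizer of $q$ on $\Sigma_E$ is joined to an admissible point of the chosen triple by a path in $\Sigma_E$ along which $q$ is constant.

Admissibility is short. The eigenvalues $h_1$ and $h_2$ are supplied by Lemma 2. The statement "$z\in L$ and $(H+\mu I)z=g$" means that

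$$
A_Ez=0\quad\text{and}\quad Mz+\mu z-b+My_0=A_E^T\lambda'\ \text{ for some }\lambda',
$$

which is short by (R1)–(R3). The equations for $e$ and $z'$ are treated in the same way. Also $e^Tg=e^T(b-My_0)$. The remaining conditions are directly of type (R2) or (R3).

We claim that, for any choice of admissible triples,

$$
v=\min\{q(y_{E,i})\mid y_{E,i}\in\Omega\}, \tag{8}
$$

where the minimum of the empty set is $+\infty$. Clearly $v$ is at most the right-hand side, and equality holds if $\Omega$ is empty.

Otherwise, choose an optimal solution $y^*$ whose set $E$ of active linear constraints is maximal under inclusion. Then $y^*$ is a local minimizer on $\Sigma_E$. Follow a path in $\Sigma_E$, with $q$ constant, from $y^*$ to some $y_{E,i}$. No further constraint becomes active on the way, because the first point where this happened would be optimal and have a larger active set. Hence $y_{E,i}\in\Omega$ and $q(y_{E,i})=v$, which proves (8).

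By (8), $v\ge t$ holds if and only if there are admissible triples, one for each $E$, all of whose $3\cdot2^m$ points $y$ satisfy

$$
\|y\|^2\neq r,\quad\text{or}\quad (Ay)_j>a_j\ \text{for some } j,\quad\text{or}\quad q(y)\ge t.
$$

This condition is short by (R1) and (R2).

**Q.E.D.**

Our main algorithmic result follows.

**Theorem 2** *Fix $k$ and $m$.*

*(i) Given $(TL)$ and a rational number $t$, one can decide in polynomial time whether some feasible $x$ has $v_0(x)\ge t$, and compute such an $x$ if one exists.*

*(ii) Suppose that one of the constraints is $\|x\|^2\le\rho$. Then one can decide in polynomial time whether $(TL)$ is infeasible, has value $+\infty$, or has a finite value $v^*$. In the last case, given a rational $\epsilon\in(0,1)$, one can compute an exactly feasible $x$ with $v_0(x)\ge v^*-\epsilon$, together with an exact optimal solution of the lower-level problem defining $v_0(x)$. The time is polynomial in the input length and $\log(1/\epsilon)$.*

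**Proof.** By Theorem 1 and (R1), the conjunction of $v_0(x)\ge t$ and the $k$ constraints is short. Lemma 1 gives (i).

For (ii), let $q$ and $r$ belong to the problem defining $v_0$. From the coefficients we compute a bound $\beta$, of polynomial length, such that $|q(x,y)|\le\beta$ whenever $\|x\|^2\le\rho$ and $\|y\|^2\le r(x)$. Then $v_0(x)\in[-\beta,\beta]\cup\{+\infty\}$ on the feasible set. Applying (i) with $t=-\beta$ and $t=\beta+1$ distinguishes the three cases.

In the finite case, bisection finds $t\ge v^*-\epsilon$ for which the answer in (i) is positive. We then solve the short condition that $x$ is feasible for $(TL)$, $y$ is feasible for $(L_x)$, and $v_0(x)\ge q(x,y)\ge t$.

**Q.E.D.**

Theorem 1 applies to other couplings of the two levels as well.

**Corollary 1** *For fixed $k$ and $m$, each of the following problems can be decided in polynomial time, and a solution can be computed when one exists.*

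*(i) Find $(x,y)$ satisfying $k$ quadratic inequalities, such that $y$ is optimal for $(L_x)$.*

*(ii) Find a pure Nash equilibrium of a game with $k$ players, in which each player solves a problem of the form $(L_x)$ and $x$ consists of the decisions of the other players.*

**Proof.** A point $y$ is optimal for $(L_x)$ if and only if it is feasible and $v(x)\ge q(x,y)$. This condition is short by Theorem 1. Now apply (R1) and Lemma 1.

**Q.E.D.**

Part (i) is the decision version of optimistic bilevel programming with a nonconvex trust region subproblem at the lower level.

# 3 A second quadratic constraint

We now show that the half-spaces in $(L_x)$ cannot be replaced by even one convex quadratic constraint in two variables. The idea is to make the trust region multiplier vary affinely along a circle. The optimal value can then imitate a rational function with many local minima.

Let $X=\{x\in\Re^d\mid\|x\|^2\le d\}$. For $i=1,2,...$, put

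$$
\tau_i=i+3,\qquad \theta_i=\tfrac12(\tau_i+1/\tau_i).
$$

The numbers $\theta_i$ are distinct and exceed $2$, and $\theta_i^2-1=\frac14(\tau_i-1/\tau_i)^2$. All the bounds and Lipschitz constants used below concern affine or quadratic functions on balls. They are computed from the absolute values of the coefficients and have polynomial length.

**Lemma 4** *Given affine functions $c_1(x),...,c_p(x)$ and $\delta>0$, one can compute in polynomial time a quadratic function $F(x,u,w)$, with $u\in\Re^2$ and $w\in\Re^{2p+2}$, such that*

$$
\left|\min_{\|w\|=1}F(x,u,w)-\sum_{i=1}^p\frac{c_i(x)}{u_1+\theta_i}\right|\le\delta\quad\text{for all } x\in X \text{ and } \|u\|=1.
$$

*The vector $x$ occurs in $F$ only in terms that are bilinear in $x$ and $w$.*

**Proof.** Choose a rational $\Gamma>0$ with $\sum_ic_i(x)^2\le4\Gamma^2\delta$ on $X$. Put $\kappa_i=2\Gamma/(\tau_i-1/\tau_i)$, so that $\kappa_i^2(\theta_i^2-1)=\Gamma^2$. For $i=1,...,p$, define

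$$
\beta_i=\Gamma-\frac{c_i(x)}{2\Gamma},\qquad \beta_{p+i}=\kappa_iu_2,\qquad \vartheta_i=\vartheta_{p+i}=\theta_i .
$$

Let $G\ge1$ bound $\|\beta\|$ for $x\in X$ and $\|u\|=1$. Choose a rational $\eta>0$ with $\eta G\le1$ and $3\eta^2G^4\le\delta$. Set

$$
s=u_1+\tfrac53,\qquad g=\left(1+\tfrac53u_1,\ \tfrac43u_2\right)^T.
$$

For $\|u\|=1$, direct expansion gives $\|g\|=s\in[\frac23,\frac83]$.

Write $w=(w_0,z)$ with $w_0\in\Re^2$ and $z\in\Re^{2p}$, and define

$$
F=\frac1{\eta^2}\Big(2s-2g^Tw_0+\sum_{i=1}^{2p}(\vartheta_i-\tfrac53)z_i^2\Big)-\frac2\eta\,\beta^Tz-\sum_{i=1}^p\kappa_i^2(u_1-\theta_i).
$$

For $\|u\|=\|w\|=1$ we have

$$
2s-2g^Tw_0=s\|w_0-g/s\|^2+s\|z\|^2 .
$$

Put $\zeta_i=\beta_i/(u_1+\vartheta_i)$. Completing squares gives

$$
F=\frac s{\eta^2}\|w_0-g/s\|^2+\sum_{i=1}^{2p}(u_1+\vartheta_i)\Big(\frac{z_i}\eta-\zeta_i\Big)^2+F_0, \tag{9}
$$

where

$$
F_0=-\sum_{i=1}^{2p}\frac{\beta_i^2}{u_1+\vartheta_i}-\sum_{i=1}^p\kappa_i^2(u_1-\theta_i).
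$$

Since $-u_2^2=(u_1-\theta_i)(u_1+\theta_i)+(\theta_i^2-1)$, this simplifies to

$$
F_0=\sum_{i=1}^p\frac{\Gamma^2-\beta_i^2}{u_1+\theta_i}=\sum_{i=1}^p\frac{c_i(x)-c_i(x)^2/(4\Gamma^2)}{u_1+\theta_i}.
$$

All the denominators are at least $1$. Hence $F_0$ is at most the sum in the statement, and falls below it by at most $\delta$.

By (9), $F\ge F_0$ for $\|w\|=1$. Conversely, $\|\zeta\|\le G$, so we may take $z=\eta\zeta$ and $w_0=\sqrt{1-\|z\|^2}\,g/s$. Then

$$
F-F_0\le \frac{s\|z\|^4}{\eta^2}\le3\eta^2G^4\le\delta .
$$

The assertion follows.

**Q.E.D.**

The map $(1,u)\mapsto(s,g)$ used here is a multiple of a Lorentz transformation. Maps that preserve the Lorentz cone are applied to the two-ellipsoid problem, for a different purpose, in [7].

**Lemma 5** *Given affine functions $\ell_1(x),...,\ell_N(x)$ and $\delta>0$, one can compute in polynomial time affine functions $c_1(x),...,c_p(x)$, with $p=2N+1$, such that*

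$$
\left|\min_{-1\le\sigma\le1}\sum_{i=1}^p\frac{c_i(x)}{\sigma+\theta_i}-\min_j\ell_j(x)\right|\le\delta\quad\text{for all }x\in X.
$$

**Proof.** Put $D(\sigma)=\prod_{i=1}^p(\sigma+\theta_i)$, $\sigma_j=j/N$ and $\omega(\sigma)=\prod_{j=1}^N(\sigma-\sigma_j)$. Every quotient $P/D$ with $\deg P<p$ has the form $\sum_ic_i/(\sigma+\theta_i)$, where $c_i=P(-\theta_i)/D'(-\theta_i)$.

Let $P_0(\sigma,x)$ be the polynomial of degree less than $N$ in $\sigma$ that satisfies $P_0(\sigma_j,x)=D(\sigma_j)\ell_j(x)$ for all $j$. Its coefficients are affine in $x$. Let $\Lambda\ge1$ bound, on $X$, the sum of the absolute values of the partial fraction coefficients of $P_0/D$. Since $\sigma+\theta_i\ge1$, the function $P_0/D$ is $\Lambda$-Lipschitz in $\sigma$ on $[-1,1]$.

Define the functions $c_i$ as the partial fraction coefficients of

$$
\Psi(\sigma,x)=\frac{P_0(\sigma,x)+K\omega(\sigma)^2}{D(\sigma)},\qquad K=\frac{\Lambda^2(2N)^{2N}D(1)}{4\delta}.
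$$

Then $\Psi(\sigma_j,x)=\ell_j(x)$, so the minimum of $\Psi$ is at most $\min_j\ell_j(x)$.

For $\sigma\in[-1,1]$, let $\sigma_j$ be a nearest node and put $\rho=|\sigma-\sigma_j|$. Every other node is at distance at least $1/(2N)$ from $\sigma$. Thus $\omega(\sigma)^2\ge\rho^2(2N)^{-2N}$. Also $0<D(\sigma)\le D(1)$. Therefore

$$
\Psi(\sigma,x)\ge\ell_j(x)-\Lambda\rho+\frac{\Lambda^2\rho^2}{4\delta}\ge\ell_j(x)-\delta .
$$

**Q.E.D.**

**Theorem 3** *For each of the following problems, it is NP-hard to decide whether the value is at least a given rational number:*

$$
\begin{array}{ll}
(a) & \displaystyle\max_{x\in X}\ \min_{y\in Y}\ q(x,y),\qquad Y=\{y\mid\|y\|^2\le2,\ y_1^2+y_2^2\le1\};\\[3mm]
(b) & \displaystyle\max_{x\in X}\ \min_{\|u\|\le1}\ \max_{\|w\|\le1}\ q(x,u,w),\qquad u\in\Re^2;\\[3mm]
(c) & \displaystyle\max_{x\in X}\ \min_{\|y\|\le1}\ \big(\|x\|^2+y^TQ(x)y\big).
\end{array}
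$$

*Here $q$ is a quadratic function of all its arguments, and $Q(x)$ is diagonal and affine in $x$. Unless P = NP, none of the three values can be approximated within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

**Proof.** We reduce from PARTITION [12]: given a vector $\alpha$ of $d$ positive integers, decide whether $\alpha^T\hat x=0$ for some $\hat x\in\{-1,1\}^d$.

Let $\ell_1,...,\ell_N$ be the $N=2d+2$ functions $1\pm x_i$ and $\pm\alpha^Tx$. Put

$$
\phi(x)=\big(\|x\|^2-d\big)+\min_j\ell_j(x),\qquad \gamma=\frac1{5d\|\alpha\|_1}.
$$

Both summands of $\phi$ are nonpositive on $X$. If a partition exists, then $\max_X\phi=0$.

Conversely, suppose that $\phi(x)\ge-\gamma$ for some $x\in X$. Then $|\alpha^Tx|\le\gamma$, $\|x\|^2\ge d-\gamma$, and $x_i^2\le(1+\gamma)^2\le1+3\gamma$ for all $i$. Consequently $x_i^2\ge1-3d\gamma$, and so $\big||x_i|-1\big|\le3d\gamma$. The sign vector $\hat x$ of $x$ satisfies

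$$
|\alpha^T\hat x|\le\gamma+3d\gamma\|\alpha\|_1<1,
$$

and hence gives a partition.

Thus $\max_X\phi$ is either $0$ or less than $-\gamma$. It suffices to reproduce $\phi$ on $X$, up to a known constant, with error at most $\gamma/3$. Put $\delta=\gamma/6$, and let $c_1,...,c_p$ be given by Lemma 5.

*(a)* Take $F$ from Lemma 4 and write $y=(u,w)$. Let $Y_0=\{y\mid\|u\|=\|w\|=1\}$, a subset of $Y$. By Lemmas 4 and 5, the minimum of $F(x,\cdot)$ over $Y_0$ is within $2\delta$ of $\min_j\ell_j(x)$.

Put $\pi(y)=(1-\|u\|^2)+(2-\|y\|^2)$, which vanishes on $Y_0$. For $y\in Y$, both summands of $\pi$ are nonnegative and their difference is $\|w\|^2-1$. Hence

$$
\mathrm{dist}(y,Y_0)\le\big|1-\|u\|^2\big|+\big|1-\|w\|^2\big|\le2\pi(y).
$$

Let $\Lambda$ be a Lipschitz constant of $F(x,\cdot)$ on $\|y\|^2\le2$, valid for all $x\in X$. Then the minimum of $F+2\Lambda\pi$ over $Y$ equals the minimum of $F$ over $Y_0$. We take

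$$
q=\|x\|^2-d+F+2\Lambda\pi .
$$

*(b)* Apply Lemma 4 to $-c_1,...,-c_p$, obtaining a function $F$. Then $\min_{\|u\|=1}\max_{\|w\|=1}(-F)$ is within $2\delta$ of $\min_j\ell_j(x)$. Let $\Lambda$ be a Lipschitz constant of $F$ in $(u,w)$ on the product of the unit balls, valid for all $x\in X$. We take

$$
q=\|x\|^2-d-F-\Lambda(1-\|w\|^2)+\Lambda(1-\|u\|^2).
$$

A point $w$ of the unit ball is within $1-\|w\|^2$ of the unit sphere. So the inner maximum is attained at $\|w\|=1$. The function $u\mapsto\max_{\|w\|=1}(-F)$ is $\Lambda$-Lipschitz, so for the same reason the minimum is attained at $\|u\|=1$.

*(c)* Take $Q(x)=\mathrm{diag}(\ell_1(x),...,\ell_N(x))$. Since $\min_j\ell_j(x)\le0$, the inner minimum equals $\phi(x)+d$.

**Q.E.D.**

# 4 The subproblem of nonlinear programming and conclusions

Consider a nonlinear program with $m$ equality constraints. When the data of its Celis–Dennis–Tapia subproblem depend on $x$, the subproblem reads

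$$
\begin{array}{lll}
(TR_x) & \text{minimize} & y^TQy-2b(x)^Ty+c(x)\\
& \text{subject to} & \|y\|^2\le r(x)\\
& & \|J(x)y+h(x)\|\le\xi(x).
\end{array}
$$

Here $J(x)$ has $m$ rows, the functions $b,J,h,\xi$ are affine, and $c,r$ are quadratic. The *threshold problem* asks whether the optimal value of $(TR_x)$ is at least $t$ for some $x$ satisfying $k$ given quadratic inequalities.

If $m=1$, the last constraint of $(TR_x)$ consists of two linear inequalities. If it is measured in the $\ell_\infty$ or $\ell_1$ norm, it consists of $2m$ or $2^m$ linear inequalities, respectively. Theorem 2 applies in all these cases.

On the other hand, the instances built for Theorem 3(a) are of the form $(TR_x)$ with $r=2$, $Jy=(y_1,y_2)^T$, $h=0$ and $\xi=1$. Appending zero rows to $J$ gives any larger $m$. We have thus proved the following.

**Theorem 4** *Fix $k\ge1$ and $m\ge1$. With the Euclidean norm in the last constraint of $(TR_x)$, the threshold problem is solvable in polynomial time if $m=1$, and NP-hard if $m\ge2$. Hardness holds even when $x$ ranges over a ball, the lower-level region is independent of $x$, and $c(x)$ is $\|x\|^2$ plus a constant. With the $\ell_\infty$ or $\ell_1$ norm in that constraint, the threshold problem is solvable in polynomial time for every fixed $m$.*

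In the hard instances, each individual subproblem is polynomially solvable by [4]. The difficulty comes from the interaction of the two levels. With a fixed number of half-spaces, a bounded number of candidate points determines the optimal value. With one circular cylinder, the number of competing candidates can grow with the dimension.

Our results concern polynomial solvability, and they do not improve the running time for a single subproblem. The exponent obtained in Theorem 2 grows exponentially with $m$, and it would be useful to know whether it can be made linear in $m$. The reductions for parts (a) and (b) of Theorem 3 use coefficients of exponential magnitude, so they leave open whether those problems admit pseudo-polynomial algorithms.

## References

[1] A.I. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete and Computational Geometry* 10 (1993) 1–13.

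[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, second edition, Springer, Berlin, 2006.

[3] A. Ben-Tal and A. Nemirovski, Robust convex optimization, *Mathematics of Operations Research* 23 (1998) 769–805.

[4] D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM Journal on Optimization* 26 (2016) 488–498.

[5] D. Bienstock and A. Michalka, Polynomial solvability of variants of the trust-region subproblem, in *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, pp. 380–390, 2014.

[6] S. Burer and K.M. Anstreicher, Second-order-cone constraints for extended trust-region subproblems, *SIAM Journal on Optimization* 23 (2013) 432–451.

[7] S. Burer and K.M. Anstreicher, *Applications of the Lorentz positive cone in nonconvex quadratic optimization*, arXiv:2609.32017, 2026.

[8] S. Burer and B. Yang, The trust region subproblem with non-intersecting linear constraints, *Mathematical Programming* 149 (2015) 253–264.

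[9] M.R. Celis, J.E. Dennis and R.A. Tapia, A trust region strategy for nonlinear equality constrained optimization, in P.T. Boggs, R.H. Byrd and R.B. Schnabel eds., *Numerical Optimization*, SIAM, Philadelphia, pp. 71–82, 1985.

[10] Y. Chabrillac and J.-P. Crouzeix, Definiteness and semidefiniteness of quadratic forms revisited, *Linear Algebra and its Applications* 63 (1984) 283–292.

[11] L. Consolini and M. Locatelli, On the complexity of quadratic programming with two quadratic constraints, *Mathematical Programming* 164 (2017) 91–128.

[12] M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[13] D. Grigoriev and D.V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Computational Complexity* 14 (2005) 20–52.

[14] Y. Hsia and R.-L. Sheu, *Trust region subproblem with a fixed number of additional linear inequality constraints has polynomial complexity*, arXiv:1312.1398, 2013.

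[15] V. Jeyakumar and G. Li, Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization, *Mathematical Programming* 147 (2014) 171–206.

[16] J.M. Martínez, Local minimizers of quadratic functions on Euclidean balls and spheres, *SIAM Journal on Optimization* 4 (1994) 159–176.

[17] S. Sakaue, Y. Nakatsukasa, A. Takeda and S. Iwata, Solving generalized CDT problems via two-parameter eigenvalues, *SIAM Journal on Optimization* 26 (2016) 1669–1694.

[18] Y. Ye and S. Zhang, New results on quadratic minimization, *SIAM Journal on Optimization* 14 (2003) 245–267. Theorem numbers refer to Technical Report SEEM2001-03, The Chinese University of Hong Kong, 2001.
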